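# Convergence of prior near-ignorance Gaussian Process models with arbitrary and imprecise kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The Imprecise Gaussian Process (IGP) of Mangili is a translation invariant set of priors for regression that expresses near-ignorance and still learns from data. Its convergence, that is, the merging of its lower and upper posterior expectations, was proved only for kernels that vanish on the training covariates, where the problem is parametric. We compute the limit of the imprecision for every continuous kernel and basis and every sequence of covariates. This gives a necessary and sufficient condition for convergence and settles a conjecture of Mangili.

We then enlarge the model so that it is vacuous about every nonzero linear combination of function values. With random covariates on a compact set, it still converges at rate $n^{-1/2}$, whatever the kernel. Finally, we let the kernel range over all kernels between $k$ and $\kappa k$. For every $\kappa>1$, convergence then holds if and only if the eigenvalues of $k$ satisfy $j^2\lambda_j\to0$, and for a fixed basis we find the leading constant of the imprecision. For Matérn kernels of smoothness $\nu$ in dimension $d$, the condition is $\nu>d/2$.

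**Keywords:** Gaussian Process, prior near-ignorance, imprecise kernel, convergence, effective dimension.

## 1. Introduction

Regression with a Gaussian Process (GP) prior requires a mean function and a kernel [1], and an analyst often has little ground for choosing either. The theory of imprecise probability [2] responds by using a set of priors and reporting the range of the posterior expectations. Benavoli and Zaffalon [3] ask four things of such a set: invariance, prior ignorance about the inferences of interest, learning, and convergence of the range to a point as data accumulate.

Mangili [4, 5] brought this programme to regression. The IGP of [5] adds to a GP a combination of $p$ basis functions, whose coefficients have the near-ignorance priors of [3]. It is invariant, it is ignorant about the function at $p$ covariates, and it learns. Three limitations remain. First, convergence is proved only when $k(x_i,x_j)=0$ for all training covariates [5, Prop. 7]; for decaying kernels and widely spread covariates it is a conjecture. Second, any $p+1$ function values have a linear combination whose prior is completely precise. Third, the base kernel must be specified exactly, and weakening this requirement is left there as a problem.

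The IGP has since been used in Bayesian optimization [6]. Sensitivity to the kernel has been explored numerically in [7], by a search that can reveal a lack of robustness but cannot certify robustness. There are also convergence rates for GP means with misspecified or estimated hyperparameters, such as [8]. These concern one fitted mean at a time, whereas lower and upper expectations allow a different prior at each test point. To our knowledge, the three limitations have not been removed.

In this work we address all three. Our first main result, Proposition 4, gives the exact limit of the imprecision of the IGP without the restrictions of [5], and Proposition 5 deduces the answer to the conjecture. We also define a larger model, which is ignorant about all linear combinations of function values and has an imprecise kernel. Our second main result, Proposition 7, determines exactly when this model converges. For rough kernels its imprecision can grow without bound, although each of its priors is consistent.

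Several tools are borrowed. The variational form of the posterior is that of spline smoothing [9]. The bounds in Proposition 3 are a Hilbert space version of the ellipsoid of Chamberlain and Leamer [10, 11]. The limit in Proposition 4 uses the standard argument for monotone quadratic forms [12]. That regression coefficients cannot be estimated consistently when the basis lies in the reproducing kernel Hilbert space is known in spatial statistics [13, 14].

As an application, we bound the region of indecision of the test for the equality of two regression functions proposed in [5].

## 2. Gaussian Process with explicit basis functions

We observe
$$y_i=g(x_i)+v_i,\qquad i=1,\dots,n,$$
where $x_i\in\mathcal X\subseteq\mathbb R^d$ and the $v_i$ are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$ fixed. A priori $g=f+\mathbf hw$, where $f\sim GP(0,k)$, $\mathbf h=[h_1,\dots,h_p]$, and $w\in\mathbb R^p$ is independent of $f$. Throughout, $\mathbf h$ is continuous and $k$ is continuous and positive semidefinite.

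Let $K=[k(x_i,x_j)]_{ij}$, $K_v=K+\sigma^2I$ and $\mathbf k(x)=[k(x,x_i)]_i$, and let $H$ have rows $\mathbf h(x_i)$. Put
$$D=H^TK_v^{-1}H,\qquad r(x)=\mathbf h(x)^T-H^TK_v^{-1}\mathbf k(x).$$
For self-adjoint operators or for kernels, $A\preceq B$ means that $B-A$ is positive semidefinite.

### 2.1. Limit exponential priors

As in [3, 5], the prior $p(w)\propto\exp(\ell^Tw)$ is defined by truncation. The $w_j$ are independent, with density proportional to $e^{\ell_jw_j}$ on $(-\infty,t_j]$, $[-t_j,\infty)$ or $[-t_j,t_j]$, according as $\ell_j$ is positive, negative or zero. Lower and upper expectations are the $\liminf$ and $\limsup$ as $\min_jt_j\to\infty$.

If $H$ has rank $p$, the posterior of $g$ is the GP with mean and kernel [5, Prop. 2]
$$
\begin{aligned}
\hat\mu^\ell(x)&=\mathbf k(x)^TK_v^{-1}y+r(x)^TD^{-1}(H^TK_v^{-1}y+\ell),\\
\hat k(x,x')&=k(x,x')-\mathbf k(x)^TK_v^{-1}\mathbf k(x')+r(x)^TD^{-1}r(x').
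\end{aligned}\tag{1}
$$
We also use
$$F(\ell)=y^TK_v^{-1}y-(H^TK_v^{-1}y+\ell)^TD^{-1}(H^TK_v^{-1}y+\ell).$$

### 2.2. The posterior in feature space

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and let $\mathcal V=\mathcal H\oplus\mathbb R^p$. For $z=(f,w)\in\mathcal V$ write
$$g_z(x)=f(x)+\mathbf h(x)w=\langle z,\phi(x)\rangle,\qquad \phi(x)=(k(\cdot,x),\mathbf h(x)^T).$$
Define $Jw=(0,w)$, $\Pi=I-JJ^*$, $\Phi z=[g_z(x_i)]_i$ and
$$T_n=\sigma^{-2}\Phi^*\Phi,\qquad b=\sigma^{-2}\Phi^*y.$$

The kernels $k\preceq k'\preceq\kappa k$ are exactly those of the form $k'(x,x')=\langle k(\cdot,x),Sk(\cdot,x')\rangle$ with $I\preceq S\preceq\kappa I$. The space of such a $k'$ is $\mathcal H$ with squared norm $\langle f,S^{-1}f\rangle$ [15]. Hence all these models can be represented in the single space $\mathcal V$.

**Proposition 1.** *Take such a kernel $k'$, and replace $h_p$ by $h_p+u$, where $u\in\mathcal H$ and $\|u\|\le\rho$. Suppose that the resulting matrix $H'$ satisfies $|H'w|\ge\beta|w|$ for all $w$, with $\beta>0$. Define the self-adjoint operator $Q$ by*
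$$\langle z,Qz\rangle=\langle f-w_pu,\,S^{-1}(f-w_pu)\rangle.$$
*Then $Q+T_n\succeq\gamma I$, where $\gamma>0$ depends only on $\kappa,\rho,\beta,\sigma$ and $\|K\|$. With $C=(Q+T_n)^{-1}$ and $b_\ell=b+J\ell$, the quantities of Section 2.1 for this model are*
$$\hat\mu^\ell(x)=\langle\phi(x),Cb_\ell\rangle,\quad \hat k(x,x')=\langle\phi(x),C\phi(x')\rangle,\quad F(\ell)=\sigma^{-2}|y|^2-\langle b_\ell,Cb_\ell\rangle.\tag{2}$$

*Proof.* Suppose $\langle z,(Q+T_n)z\rangle\le1$ and put $f'=f-w_pu$. Then $\|f'\|\le\sqrt\kappa$ and $|\Phi z|\le\sigma$. Hence $\beta|w|\le\sigma+\sqrt{\kappa\|K\|}$ and $\|f\|\le\sqrt\kappa+\rho|w|$, which gives $\gamma$.

The right sides of (2) depend only on the quadratic form of $Q+T_n$ and on the functionals $z\mapsto g_z(x)$ and $z\mapsto\ell^Tw$. Using the coordinates $(f',w)$ and the inner product of $k'$, we may therefore assume $u=0$ and $S=I$, so that $Q=\Pi$.

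The equation $(\Pi+T_n)z=b_\ell$ is solved by
$$w=D^{-1}(H^TK_v^{-1}y+\ell),\qquad \alpha=K_v^{-1}(y-Hw),\qquad f=\mathbf k(\cdot)^T\alpha,$$
because $\Phi z=y-\sigma^2\alpha$ and $H^T\alpha=-\ell$. The equation $(\Pi+T_n)z=\phi(x')$ is solved by
$$w=D^{-1}r(x'),\qquad \alpha=K_v^{-1}(\mathbf k(x')+Hw),\qquad f=k(\cdot,x')-\mathbf k(\cdot)^T\alpha,$$
because $\Phi z=\sigma^2\alpha$ and $H^T\alpha=\mathbf h(x')^T$. Substitution gives (2). □

## 3. An imprecise GP model with imprecise kernel and basis

Fix a compact convex set $\mathbb L\subset\mathbb R^p$ with the origin in its interior. Fix also $\psi_1,\psi_2,\ldots\in\mathcal H$ with $\rho^2=\sum_m\|\psi_m\|^2<\infty$. For $a$ in the space $l_2$ of square-summable sequences, put
$$\Psi a=\sum_ma_m\psi_m,\qquad \mathbf h_a=[h_1,\dots,h_{p-1},h_p+\Psi a].$$

**Definition 1.** *For $\kappa\ge1$, the model $\mathcal G(\kappa,\Psi)$ is the set of priors*
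$$g=f+\mathbf h_aw,\qquad f\sim GP(0,k'),\qquad p(w)\propto\exp(\ell^Tw),$$
*with $k\preceq k'\preceq\kappa k$, $|a|\le1$ and $\ell\in\mathbb L$. The infimum and supremum of their posterior means are $\underline\mu_n(x)$ and $\overline\mu_n(x)$. The imprecision is $\delta_n(x)=\overline\mu_n(x)-\underline\mu_n(x)$.*

The IGP is $\mathcal G(1,0)$. Every $\mathcal G(\kappa,\Psi)$ contains it, and so is vacuous wherever the IGP is. The idea of varying a basis function comes from [5, Sec. 3.2], where it varies in a finite-dimensional family. Infinitely many directions give a stronger form of ignorance.

**Proposition 2.** *The model $\mathcal G(\kappa,\Psi)$ has the following prior properties.*

1. *Let $\mathbf h_a(x)\ne0$ for all $|a|\le1$. The lower and upper expectations of a bounded measurable function of $g(x)$ do not change when $g(x)$ is translated.*
2. *Let $k$ be strictly positive definite and let the $\psi_m$ span a dense subspace of $\mathcal H$. Let $L(g)=\sum_jc_jg(x_j^*)$ be any finite sum with distinct $x_j^*$ and $c\ne0$. Then, for every $s\in\mathbb R$,*
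$$\underline E[L(g)]=-\infty,\quad\overline E[L(g)]=+\infty,\quad\underline P(L(g)>s)=0,\quad\overline P(L(g)>s)=1.$$

*Proof.* Fix a prior. A translation of $g(x)$ is obtained by adding a suitable vector $\eta$ to $w$. If $\ell_j\ne0$, this replaces $t_j$ by $t_j+\operatorname{sgn}(\ell_j)\eta_j$. If $\ell_j=0$, it changes the law of $w_j$ by at most $|\eta_j|/(2t_j)$ in total variation. Neither change affects the $\liminf$ or the $\limsup$, which proves item 1.

In item 2, $L$ is a nonzero continuous functional on $\mathcal H$, so $L(\psi_m)\ne0$ for some $m$. Hence $\eta=L(\mathbf h_a)^T$ is nonzero either for $a=0$ or for the $m$-th unit vector. Take $\ell=\pm\epsilon\eta\in\mathbb L$ with $\epsilon>0$. Then $L(g)$ equals $\pm\sum_j|\eta_j|t_j$ plus an integrable variable whose law does not depend on $t$. Let $\min_jt_j\to\infty$. □

Suitable $\psi_m$ are small nonzero multiples of the functions $k(\cdot,x)$, with $x$ running through a countable dense set. In the IGP, by contrast, every $L$ with $L(\mathbf h)=0$ has a single Gaussian prior.

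Call $x_1,\dots,x_n$ *regular* if the matrix with rows $\mathbf h_a(x_i)$ has rank $p$ for every $|a|\le1$. When $\Psi=0$ this is the rank condition of [5]. When $\mathbf h=1$ and $\rho^2\sup_xk(x,x)<1$, one observation suffices.

**Proposition 3.** *Let $x_1,\dots,x_{n_0}$ be regular. There is $\gamma>0$ such that*
$$\|C\|\le1/\gamma\quad\text{for all priors in }\mathcal G(\kappa,\Psi)\text{ and all }n\ge n_0.\tag{3}$$
*In particular the model learns: its posterior bounds are finite at every $x$.*

*Suppose further that $\Psi=0$. Let the subscripts $-$ and $+$ refer to the kernels $k$ and $\kappa k$, and put*
$$s_\ell(x)=\big[(\hat k_+(x,x)-\hat k_-(x,x))\,(F_-(\ell)-F_+(\ell))\big]^{1/2}.$$
*Then*
$$
\begin{aligned}
\underline\mu_n(x)&=\tfrac12\min_{\ell\in\mathbb L}\{\hat\mu_+^\ell(x)+\hat\mu_-^\ell(x)-s_\ell(x)\},\\
\overline\mu_n(x)&=\tfrac12\max_{\ell\in\mathbb L}\{\hat\mu_+^\ell(x)+\hat\mu_-^\ell(x)+s_\ell(x)\},
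\end{aligned}\tag{4}
$$
*and both extrema are attained at extreme points of $\mathbb L$.*

*Proof.* The unit ball of $l_2$ is weakly compact, so the $n_0\times p$ matrices in the definition of regularity form a compact set. Their smallest singular values are thus bounded away from zero. Proposition 1 and $T_n\succeq T_{n_0}$ give (3), and (2) gives finiteness.

If $\Psi=0$, then $Q$ ranges over all operators with $\kappa^{-1}\Pi\preceq Q\preceq\Pi$. Inversion reverses order, so $C$ ranges over all operators with $C_-\preceq C\preceq C_+$. Put $\Delta=C_+-C_-$ and write $2C=C_++C_-+Y$, where $-\Delta\preceq Y\preceq\Delta$. For $t>0$ and $z_\pm=t\phi(x)\pm b_\ell/t$,
$$4|\langle\phi(x),Yb_\ell\rangle|=|\langle z_+,Yz_+\rangle-\langle z_-,Yz_-\rangle|\le2t^2\|\Delta^{1/2}\phi(x)\|^2+2t^{-2}\|\Delta^{1/2}b_\ell\|^2.$$
Optimizing over $t$ and using (2) gives
$$|\langle\phi(x),Yb_\ell\rangle|\le\|\Delta^{1/2}\phi(x)\|\,\|\Delta^{1/2}b_\ell\|=s_\ell(x).\tag{5}$$
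If $s_\ell(x)>0$, let $O$ be a reflection, or the identity, taking $\Delta^{1/2}b_\ell$ to a positive multiple of $\Delta^{1/2}\phi(x)$. Then $Y=\pm\Delta^{1/2}O\Delta^{1/2}$ attains the two signs in (5). This proves (4). Finally, $\hat\mu^\ell_\pm$ is affine in $\ell$, and $s_\ell$ is convex in $\ell$ by (5). □

With a fixed basis, two GP fits therefore give exact bounds over an infinite-dimensional set of kernels. For stationary $k$, this set includes every stationary kernel whose spectral density lies between that of $k$ and $\kappa$ times it. These are neighbourhoods of the kind searched in [7].

### 3.1. Convergence of the IGP

Consider $\mathcal G(1,0)$ and any sequence $x_1,x_2,\ldots$ for which $H$ eventually has rank $p$. By (1), $\delta_n$ does not depend on the responses. Its limit is governed by how well elements of $\mathcal H$ can imitate the basis along the sequence. Define
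$$\mathcal E(w)=\inf_{f\in\mathcal H}\Big\{\|f\|^2+\sigma^{-2}\sum_{i=1}^\infty\big(\mathbf h(x_i)w-f(x_i)\big)^2\Big\},\qquad W=\{w:\mathcal E(w)<\infty\}.$$

**Proposition 4.** *The set $W$ is a subspace, and $\mathcal E$ is a positive definite quadratic form on it. For $w\in W$ the infimum is attained at a unique $f_w$, which is linear in $w$. Put $e_w=\mathbf hw-f_w$, and let $w^1,\dots,w^m$ be an $\mathcal E$-orthonormal basis of $W$. Then, for every $x$,*
$$\lim_{n\to\infty}\delta_n(x)=\max_{\ell,\ell'\in\mathbb L}\sum_{j=1}^me_{w^j}(x)\,(\ell-\ell')^Tw^j,\qquad\lim_{n\to\infty}D^{-1}=\sum_{j=1}^mw^j(w^j)^T.\tag{6}$$
*In particular, the IGP converges at $x$ if and only if $e_w(x)=0$ for all $w\in W$.*

*Proof.* Put $\|z\|_n^2=\langle z,(\Pi+T_n)z\rangle$ and $\|z\|_\infty=\sup_n\|z\|_n$. By (3), $\|z\|_n^2\ge\gamma\|z\|^2$ for $n\ge n_0$. Together with Fatou's lemma, this shows that $\mathcal V_\infty=\{z:\|z\|_\infty<\infty\}$ is a Hilbert space on which $J^*$ is continuous.

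We have $W=J^*\mathcal V_\infty$, and $\mathcal E(w)$ is the least value of $\|z\|_\infty^2$ subject to $J^*z=w$. It is attained at the unique such $z=(-f_w,w)$ that is orthogonal in $\mathcal V_\infty$ to the null space of $J^*$. This proves the assertions about $W$, $\mathcal E$ and $f_w$.

Fix $\ell\in\mathbb R^p$ and put $z_n=(\Pi+T_n)^{-1}J\ell$. By Proposition 1 and its proof,
$$\hat\mu^\ell-\hat\mu^0=g_{z_n},\qquad J^*z_n=D^{-1}\ell.$$
Moreover, $\langle z_n,z\rangle_n=\langle J\ell,z\rangle$ for all $z$. With $c_n=\|z_n\|_n^2=\langle J\ell,z_n\rangle$, we get for $n'\ge n\ge n_0$
$$\gamma\|z_{n'}-z_n\|^2\le\|z_{n'}-z_n\|_n^2=\|z_{n'}\|_n^2-2c_{n'}+c_n\le c_n-c_{n'}.$$
Thus $c_n$ decreases to some $c_\infty\ge0$, and $z_n$ converges in $\mathcal V$ to some $z_\infty$ with $\langle J\ell,z_\infty\rangle=c_\infty$. For each $n$ we have $\|z_\infty\|_n^2=\lim_{n'}\|z_{n'}\|_n^2\le c_\infty$. Hence
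$$\|z_\infty\|_\infty^2-2\langle J\ell,z_\infty\rangle\le-c_\infty.$$
On the other hand, every $z$ satisfies
$$\|z\|_\infty^2-2\langle J\ell,z\rangle\ge\|z\|_n^2-2\langle J\ell,z\rangle\ge-c_n\qquad(n\ge n_0).$$
So $z_\infty$ minimizes the left side. It follows that $z_\infty=(-f_w,w)$, where $w$ minimizes $\mathcal E(w)-2\ell^Tw$ over $W$. This minimizer is $w=\sum_j(\ell^Tw^j)w^j$.

By linearity the convergence is uniform in $\ell\in\mathbb L$, and (6) follows. Since $\mathbb L$ has nonempty interior, the first limit is zero exactly when $\sum_je_{w^j}(x)w^j=0$, that is, when every $e_{w^j}(x)$ vanishes. □

The criterion is easy to apply.

**Proposition 5.** *The IGP converges at every cluster point of the sequence of covariates. If $\mathcal X=\mathbb R^d$, the following also hold.*

1. *Let $k$ be bounded, with $k(x,x')\to0$ as $|x'|\to\infty$ for each $x$. Suppose that for each $w\neq0$ there is a subsequence with $|x_i|\to\infty$ along which $\mathbf h(x_i)w\not\to0$. Then $W=\{0\}$, and the IGP converges everywhere. For the constant basis, and for a polynomial basis when $d=1$, this covers every unbounded sequence.*
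2. *For a Matérn kernel and the constant basis, the IGP converges everywhere if and only if the sequence is unbounded.*
3. *For the squared exponential kernel and a polynomial basis, $W=\{0\}$ whenever the set of cluster points has nonempty interior.*

*Proof.* For $w\in W$, the function $e_w$ is continuous and $e_w(x_i)\to0$. It therefore vanishes at every cluster point.

In item 1, convergence in $\mathcal H$ implies uniform convergence, so every $f\in\mathcal H$ vanishes at infinity. If $w\in W$, then $\mathbf h(x_i)w=e_w(x_i)+f_w(x_i)\to0$ along every subsequence tending to infinity. Hence $w=0$.

In item 2, sufficiency follows from item 1. For necessity, $\mathcal H$ is a Sobolev space [16, Cor. 10.13]. If the sequence is bounded, $\mathcal H$ contains a function equal to $1$ at all covariates. Thus $W=\mathbb R$, and $e_1(x)\to1$ as $|x|\to\infty$.

In item 3, the elements of $\mathcal H$ are real analytic [17, Sec. 4.4]. For $w\in W$, the function $e_w$ vanishes on an open set, and hence everywhere. The polynomial $\mathbf hw=f_w$ then vanishes at infinity, so it is zero. The rank condition gives $w=0$. □

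Item 1 proves the conjecture stated after Proposition 7 of [5] for the bases used there, with no assumption on the spacing of the covariates or the speed of decay. Item 2, which includes the exponential kernel, shows that a finite span is not enough in general, however large it is relative to the lengthscale. Item 3 parallels the collapse of the posterior variance under analytic kernels discussed in [18]. For arbitrary bases the conjecture is false.

**Example 1.** Take $k(x,x')=\max(1-|x-x'|,0)$, $h(x)=e^{-x^2}$ and $\mathbb L=[-c,c]$, with $x_{2i-1}=0$ and $x_{2i}=i$. The covariates are unbounded, $H^TH/n\to1/2$, and $\mathbf k(-1)=0$. The choice $f=k(\cdot,0)$ shows that $\mathcal E(1)<\infty$. By (1) and (6),
$$\delta_n(-1)=\frac{2ce^{-1}}{D}\longrightarrow\frac{2ce^{-1}}{\mathcal E(1)}>0.$$

### 3.2. Convergence with imprecise kernel and basis

We return to $\mathcal G(\kappa,\Psi)$. Let $\mathcal X$ be compact, and let the $x_i$ be independent, and independent of the noise, with a law $P_X$ whose support is $\mathcal X$. Write $\|\cdot\|_{L^2}$ for the norm of $L^2(P_X)$. Assume that the components of $\mathbf h_a$ are linearly independent for every $|a|\le1$. This holds if those of $\mathbf h$ are and $\rho$ is small.

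Almost surely the covariates are eventually regular. Indeed, the sets
$$\{(a,w):|a|\le1,\ |w|=1,\ \mathbf h_a(x_i)w=0\text{ for }i\le n\}$$
are nested and weakly compact. Their intersection is empty when the sequence is dense, so one of them is empty. Thus (3) holds with random $n_0<\infty$ and $\gamma>0$. All statements in probability below may therefore be proved on the event $n\ge n_0$. There $\delta_n$ is a supremum of continuous functions of $x$ and the data, so it is measurable.

Let $\lambda_1\ge\lambda_2\ge\cdots\ge0$ be the eigenvalues on $L^2(P_X)$ of the kernel $k(x,x')+\mathbf h(x)\mathbf h(x')^T$. By interlacing, the conditions $j^2\lambda_j\to0$ and $\lambda_j\sim c_0j^{-\alpha}$ are unchanged if $k$ alone is used. Put
$$T=\sigma^{-2}\!\int\phi\otimes\phi\,dP_X,\qquad N(s)=\operatorname{tr}\big(sT(I+sT)^{-1}\big)=\sum_j\frac{s\lambda_j}{s\lambda_j+\sigma^2}.$$
The effective dimension $N(s)$ is positive and increasing, and $N(s)/s$ decreases to zero.

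We need two estimates of a kind familiar from GP learning curves [19, 20]. We claim no novelty for them, and include a proof for completeness.

**Proposition 6.** *Let $G_n=(I+T_n)^{-1}$, $U_n=\operatorname{tr}(T_nG_n)$, $V_n=n\operatorname{tr}(TG_n)$ and $M=\sigma^{-2}\max_x\|\phi(x)\|^2$. Then*
$$E|U_n-N(n)|+E|V_n-N(n)|\le2\sqrt{MN(n)}+o(N(n)),\tag{7}$$
$$nE\langle G_nz,TG_nz\rangle\le(1+M)^2\|z\|^2\qquad(z\in\mathcal V).\tag{8}$$

*Proof.* Put $\varphi_i=\phi(x_i)/\sigma$ and $q_n=\langle\varphi_n,G_{n-1}\varphi_n\rangle\le M$. The Sherman–Morrison formula gives $G_{n-1}\varphi_n=(1+q_n)G_n\varphi_n$. By exchangeability,
$$E\langle G_nz,TG_nz\rangle=E\langle z,G_n\varphi_{n+1}\rangle^2\le\frac{(1+M)^2}{n+1}E\langle z,G_{n+1}T_{n+1}G_{n+1}z\rangle,$$
which proves (8). Likewise $EU_n=nE[q_n/(1+q_n)]$. Since $G_n\preceq G_{n-1}$, we also have $EV_n\le nEq_n$. Hence, for $\epsilon>0$,
$$EV_n-EU_n\le\epsilon EU_n+nM\,P(q_n>\epsilon).\tag{9}$$

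The last term tends to zero. To see this, cover $\mathcal X$ by finitely many nonempty relatively open sets on which $\phi/\sigma$ has diameter at most $\sqrt\epsilon/2$, and fix an integer $m\ge4/\epsilon$. Except with exponentially small probability, each set contains $m$ of the first $n-1$ covariates. Then $\varphi_n$ is within $\sqrt\epsilon/2$ of an average $\bar\varphi$ of $m$ earlier vectors. Since $\bar\varphi\otimes\bar\varphi\preceq T_{n-1}/m$, we have $\langle\bar\varphi,G_{n-1}\bar\varphi\rangle\le1/m$. The triangle inequality gives $q_n\le\epsilon$.

Now put $\bar G=(I+nT)^{-1}$ and $Z=T_n-nT$. The resolvent identity gives
$$G_n-\bar G+\bar GZ\bar G=\bar GZG_nZ\bar G\succeq0.$$
Taking the trace, and the trace against $nT$, we obtain
$$A_1=N(n)-U_n+\xi_1\ge0,\qquad A_2=V_n-N(n)+\xi_2\ge0,$$
where $\xi_1=\operatorname{tr}(\bar G^2Z)$ and $\xi_2=\operatorname{tr}(nT\bar G^2Z)$. Each $\xi_j$ is obtained by centring a sum of independent variables in $[0,M]$ whose total mean is at most $N(n)$. Thus $E\xi_j=0$ and $E\xi_j^2\le MN(n)$. In particular $EU_n\le N(n)$, and (9) gives $E(A_1+A_2)=o(N(n))$. This proves (7). □

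Let the data be generated by a function $g_0$, fixed or independent of the covariates and the noise. Call $g_0$ *admissible* if $g_0=g_{z_0}+\zeta$, where $z_0\in\mathcal V$ is fixed and $\zeta\sim GP(0,k_0)$ with $k_0\preceq\kappa_0k$ for some $\kappa_0\ge1$. This covers fixed functions in $\mathcal H+\operatorname{span}\mathbf h$, by taking $k_0=0$, and sample paths from any kernel of the model.

**Proposition 7.** *Under the assumptions of this subsection, $\mathcal G(\kappa,\Psi)$ has the following properties.*

1. *If $\kappa=1$ and $g_0$ is admissible, then $\|\delta_n\|_{L^2}=O_P(n^{-1/2})$, whatever the kernel.*
2. *If $\kappa>1$ and $g_0$ is admissible, then $\|\delta_n\|_{L^2}=O_P(N(n)/\sqrt n)$.*
3. *If $\kappa>1$ and infinitely many $\lambda_j$ are positive, then for every measurable $g_0$*
$$\sqrt n\,\|\delta_n\|_{L^2}\ge\sigma\,[N(\kappa n)-N(n)]+o_P(N(n)).\tag{10}$$
*Equality holds if $\Psi=0$ and $g_0=g_{z_0}$ for a fixed $z_0\in\mathcal V$.*
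4. *If $\kappa>1$ and $g_0$ is admissible, then*
$$\|\delta_n\|_{L^2}\to0\ \text{in probability}\quad\Longleftrightarrow\quad j^2\lambda_j\to0.$$
*If $j^2\lambda_j\not\to0$, convergence fails for every measurable $g_0$.*

*Proof.* **Items 1 and 2.** We compare all posterior means with $g_{\hat z}$, where $\hat z=G_nb$. First we factor $I-Q=\Gamma B\Gamma^*$, with $\Gamma$ common to all priors and $\|B\|\le2+\rho^2$.

For $\kappa>1$, take $\Gamma=I$ and use $0\preceq Q\preceq(1+\rho^2)I$. For $\kappa=1$, define $\Gamma:l_2\oplus\mathbb R^p\to\mathcal V$ by $\Gamma(a',w)=(\Psi a',w)$. Then
$$\langle z,(I-Q)z\rangle=|w|^2+2w_p\langle a,\Psi^*f\rangle-w_p^2\|\Psi a\|^2$$
is a quadratic form in $\Gamma^*z=(\Psi^*f,w)$ of norm at most $2+\rho^2$. In this case $\operatorname{tr}(\Gamma^*\Gamma)=\rho^2+p$.

For any prior, put $z=Cb_\ell$. Then
$$z-\hat z=C\big(J\ell+(I-Q)\hat z\big),\qquad J\ell=\Gamma(0,\ell),\qquad C\Gamma=G_n\Gamma(I+B\Gamma^*C\Gamma),$$
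where the last identity follows from $C=G_n+G_n(I-Q)C$. By (3),
$$\sup_{\mathcal G(\kappa,\Psi)}|g_z(x)-g_{\hat z}(x)|\le c_1\|\Gamma^*G_n\phi(x)\|\,(1+\|\Gamma^*\hat z\|),\tag{11}$$
where the finite random variable $c_1$ depends on neither $n$ nor $x$.

We bound the two factors. The first satisfies
$$\int\|\Gamma^*G_n\phi\|^2dP_X=\sigma^2\operatorname{tr}(\Gamma^*G_nTG_n\Gamma).$$
For $\kappa=1$, applying (8) to the columns of $\Gamma$ shows that this is $O_P(1/n)$. For $\kappa>1$ it is at most $\sigma^2V_n/n$, which is $O_P(N(n)/n)$ by (7).

Given the covariates, $y$ has mean $\Phi z_0$ and covariance at most $\kappa_0(\Phi\Phi^*+\sigma^2I)$. So $\hat z$ has mean $G_nT_nz_0$ and covariance at most $\kappa_0G_n(T_n^2+T_n)G_n=\kappa_0T_nG_n$. Therefore
$$E\big[\|\Gamma^*\hat z\|^2\mid x_1,\dots,x_n\big]\le\|\Gamma\|^2\|z_0\|^2+\kappa_0\operatorname{tr}(\Gamma^*T_nG_n\Gamma).$$
The trace is at most $\rho^2+p$ for $\kappa=1$, and equals $U_n=O_P(N(n))$ for $\kappa>1$. Substitution in (11) proves both items.

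**Item 3.** Here $N(n)\to\infty$. Put $\Lambda_n=N(\kappa n)-N(n)$, so that $0\le\Lambda_n\le(\kappa-1)N(n)$. Let $\delta_n^0\le\delta_n$ be the imprecision of the priors with $a=0$ and $\ell=0$. Since (5) is attained,
$$n\|\delta_n^0\|_{L^2}^2=\sigma^2\cdot n\operatorname{tr}(T\Delta)\cdot R,\qquad R=\langle b,\Delta b\rangle.\tag{12}$$

For $s\in\{1,\kappa\}$ put $C^{(s)}=(s^{-1}\Pi+T_n)^{-1}$ and $G^{(s)}=(s^{-1}I+T_n)^{-1}$, so that $\Delta=C^{(\kappa)}-C^{(1)}$. Apply (7) with $\sigma^2/s$ in place of $\sigma^2$. It shows that $\operatorname{tr}(T_nG^{(s)})$ and $n\operatorname{tr}(TG^{(s)})$ both equal $N(sn)+o_P(N(n))$. The resolvent identity gives
$$C^{(s)}-G^{(s)}=G^{(s)}J\big(s^{-1}I+s^{-2}J^*C^{(s)}J\big)J^*G^{(s)},$$
and the $p\times p$ matrix in parentheses has norm at most $1+1/\gamma$. The trace of this difference against $T_n$ is $O_P(1)$, because $G^{(s)}T_nG^{(s)}\preceq sI$. Its trace against $nT$ is $O_P(1)$ by (8), again with $\sigma^2/s$. Consequently
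$$\operatorname{tr}(T_n\Delta)=\Lambda_n+o_P(N(n)),\qquad n\operatorname{tr}(T\Delta)=\Lambda_n+o_P(N(n)).\tag{13}$$

Next, $R=\sigma^{-2}y^TAy$ with $A=\sigma^{-2}\Phi\Delta\Phi^*$. Since $T_n\preceq C_+^{-1}$, we have $0\preceq A\preceq I$. Condition on the covariates and on $g_0$, and put $\eta=[g_0(x_i)/\sigma]_i$. Then $R$ has mean $\bar R=\operatorname{tr}(T_n\Delta)+\eta^TA\eta$ and variance
$$2\operatorname{tr}(A^2)+4\eta^TA^2\eta\le4\bar R.$$
If $\bar R>0$, then $|\sqrt R-\sqrt{\bar R}|\le|R-\bar R|/\sqrt{\bar R}$. If $\bar R=0$, then $R=0$. Hence
$$\sqrt R=\big(\operatorname{tr}(T_n\Delta)+\eta^TA\eta\big)^{1/2}+O_P(1).\tag{14}$$
As $\eta^TA\eta\ge0$, equations (12)–(14) prove (10).

Suppose now that $g_0=g_{z_0}$. We have $T_nC_+T_n\preceq T_n$ and
$$T_nC_-T_n=T_n-\Pi+\Pi C_-\Pi\succeq T_n-\Pi.$$
Thus $\eta^TA\eta=\langle z_0,T_n\Delta T_nz_0\rangle\le\|z_0\|^2$, and (10) is an equality for $\delta_n^0$. If also $\Psi=0$, only the effect of $\ell$ remains. For every prior it is at most
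$$|\langle\phi(x),CJ\ell\rangle|\le\gamma^{-1/2}|\ell|\,\langle\phi(x),C_+\phi(x)\rangle^{1/2}.$$
The trace estimates above give $n\operatorname{tr}(TC_+)=O_P(N(n))$. So $\sqrt n\|\delta_n-\delta_n^0\|_{L^2}=O_P(\sqrt{N(n)})=o_P(N(n))$, as required.

**Item 4.** We first show that $j^2\lambda_j\to0$ is equivalent to $N(s)=o(\sqrt s)$. If $\lambda_j\le\epsilon^2\sigma^2/j^2$ for $j>j_0$, comparison with an integral gives $N(s)\le j_0+\frac\pi2\epsilon\sqrt s$. The converse follows from $N(\sigma^2/\lambda_j)\ge j/2$, valid when $\lambda_j>0$. Sufficiency is now a consequence of item 2.

For necessity, suppose that $\|\delta_n\|_{L^2}\to0$ in probability for some $g_0$. We may assume that infinitely many $\lambda_j$ are positive. Since $\Lambda_n$ is deterministic, (10) implies
$$N(\kappa n)\le(1+o(1))N(n)+o(\sqrt n).$$
The same holds for real arguments, because $N(s)\le N(\lceil s\rceil)\le(1+1/s)N(s)$. The numbers $\vartheta_m=\kappa^{-m/2}N(\kappa^m)$ therefore satisfy
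$$\vartheta_{m+1}\le(\kappa^{-1/2}+o(1))\,\vartheta_m+o(1).$$
Since $\kappa>1$, they tend to zero. Monotonicity of $N$ gives $N(s)=o(\sqrt s)$. □

In the convergent cases, both bounds tend in $L^2$ to the true function. Indeed, $g_{\hat z}$ is the posterior mean for the kernel $k+\mathbf h\mathbf h^T$, whose posterior variance is $\tau_n(x)=\langle\phi(x),G_n\phi(x)\rangle$. Given the covariates, the error $g_{\hat z}(x)-g_0(x)$ has squared mean $\langle\phi(x),G_nz_0\rangle^2\le\|z_0\|^2\tau_n(x)$ and variance at most $\kappa_0\tau_n(x)$. Thus $E\|g_{\hat z}-g_0\|_{L^2}^2=O(N(n)/n)\to0$, and (11) transfers this convergence to the bounds. Applying the case $\kappa=1$ with base kernel $k'$ shows that each single posterior mean is consistent for admissible $g_0$, even when the bounds do not merge.

**Example 2.** Let $P_X$ be uniform on $[0,1]^d$, let $k$ be a Matérn kernel of smoothness $\nu$, and let $\kappa>1$. By [21], $\lambda_j\sim c_0j^{-\alpha}$ with $c_0>0$ and $\alpha=1+2\nu/d$. Hence
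$$N(s)\sim\frac{\pi/\alpha}{\sin(\pi/\alpha)}\Big(\frac{c_0s}{\sigma^2}\Big)^{1/\alpha}.$$
For admissible $g_0$, items 2 and 3 show that $\|\delta_n\|_{L^2}$ has exact order
$$n^{(d-2\nu)/(4\nu+2d)}$$
in probability. It vanishes for $\nu>d/2$ and diverges for $\nu<d/2$, however close $\kappa$ is to one.

The exponential kernel $\sigma_k^2e^{-|x-x'|/\theta}$ on $[0,1]$ is critical, with $\alpha=2$ and $c_0=2\sigma_k^2/(\pi^2\theta)$. For $\Psi=0$ and $g_0=g_{z_0}$ we obtain
$$\|\delta_n\|_{L^2}\longrightarrow(\sqrt\kappa-1)\frac{\sigma_k}{\sqrt{2\theta}}\quad\text{in probability},$$
a limit that does not depend on the noise level. The squared exponential kernel is dominated by a multiple of every Matérn kernel, as the spectral densities show. For it, $\|\delta_n\|_{L^2}=O_P(n^{-1/2+\epsilon})$ for every $\epsilon>0$.

## 4. Application: indecision in the test for the equality of two functions

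The test of [5, Sec. 4] fits an IGP to each of two independent samples. At chosen test covariates, let $\hat\mu_*$ be the difference of the two posterior mean vectors and $\hat K_*$ the sum of the two posterior covariance matrices. Let $\hat K_*^\dagger$ invert $\hat K_*$ on the span of some retained eigenvectors with positive eigenvalues, and vanish on its orthogonal complement. The statistic
$$\chi=(\hat\mu_*^T\hat K_*^\dagger\hat\mu_*)^{1/2}$$
is compared with a threshold common to all priors. The test is undecided when the priors disagree, which requires the threshold to lie in the range $[\underline\chi,\overline\chi]$ of the statistic.

**Proposition 8.** *Let $D_i$ be the matrix $D$ of sample $i$, and put $\omega_i^2=\max_{\ell,\ell'\in\mathbb L}(\ell-\ell')^TD_i^{-1}(\ell-\ell')$. For all responses and all test covariates,*
$$\overline\chi-\underline\chi\le(\omega_1^2+\omega_2^2)^{1/2}.$$
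*As both samples grow, this bound tends to zero if and only if $W=\{0\}$ for both sequences of covariates.*

*Proof.* Let $R_i$ have as rows the vectors $r(x)^T$ of sample $i$ at the test covariates. By (1), $\hat K_*\succeq\sum_iR_iD_i^{-1}R_i^T$. A change of priors moves $\hat\mu_*$ by $e=R_1D_1^{-1}\eta_1-R_2D_2^{-1}\eta_2$, with $\eta_i\in\mathbb L-\mathbb L$. By the Cauchy–Schwarz inequality,
$$(u^Te)^2\le(\omega_1^2+\omega_2^2)\,u^T\hat K_*u\qquad\text{for all }u.$$
Taking $u=\hat K_*^\dagger e$ gives $e^T\hat K_*^\dagger e\le\omega_1^2+\omega_2^2$, and the triangle inequality proves the bound. The last assertion follows from (6). □

In the settings of items 1 and 3 of Proposition 5, the test is therefore undecided only when the precise statistic is within $o(1)$ of the threshold. This holds even at test covariates far from all observations. In those settings, and with fixed hyperparameters, the ability of the IGP to flag regions without data is a finite-sample effect.

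## 5. Conclusions

We have strengthened the near-ignorance results of [5]. In terms of the four requirements of [3], the outcome is as follows.

- **Translation invariance** for $g(x)$ is retained when the kernel and a basis function are imprecise.
- **Prior ignorance** extends to every nonzero finite linear combination of function values.
- **Learning** is retained. With a fixed basis, exact bounds over all kernels between $k$ and $\kappa k$ follow from two GP fits.
- **Convergence** of the IGP is characterized for all continuous kernels and bases and all sequences of covariates. For random covariates on a compact set and admissible regression functions, the enlarged model always converges when $\kappa=1$. When $\kappa>1$ it converges exactly if $j^2\lambda_j\to0$.

The noise variance and the base kernel were held fixed throughout. The lower bound (10) uses all kernels between $k$ and $\kappa k$, including non-stationary ones. We have not determined the threshold for the smaller set of stationary kernels.
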